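\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Structural stability of mathematical programs\\ with complementarity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the structurally stable mathematical programs with complementarity constraints (MPCC). For a compact feasible set, the family of lower level sets keeps its topological type under all small $C^2$-perturbations of the data if and only if three conditions hold: the Mangasarian-Fromovitz condition is satisfied, every C-stationary point is strongly stable, and the stationary values are distinct. Linear independence of the active gradients is not assumed anywhere. Under these conditions a single homeomorphism matches all lower level sets at once. The proof also yields a Morse lemma and an index at strongly stable C-stationary points with nonunique or vanishing multipliers. As an application, the disjunctive regularization of a structurally stable MPCC is a union of topological copies of that MPCC, and its well-posedness extends to degenerate stationary points.
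\end{abstract}

\noindent{\bf MSC-classification: 90C31, 90C33}

\section{Introduction}

The object of this paper is the problem
\[
\mbox{MPCC}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M,
\]
whose feasible set is given by complementarity constraints,
\[
M=\{x\in\R^n \mid G_j(x)=0,\ j=1,\dots,\kappa\},\qquad G_j=\min\{F_{1,j},F_{2,j}\}.
\]
The functions $f$ and $F_{i,j}$ are of class $C^2$. Smooth equations are included by taking $F_{2,j}\equiv1$.

L\"ammel and Shikhman (2026) introduced the disjunctive regularization $\mathrm D(t)$, in which $M$ is enlarged to
\[
M^{\mathrm D(t)}=\{x\in\R^n\mid 0\le G_j(x)\le t,\ j=1,\dots,\kappa\}.
\]
Under the linear independence constraint qualification (MPCC-LICQ) and further nondegeneracy conditions, they show that a C-stationary point of MPCC is approximated by exactly one C-stationary point of $\mathrm D(t)$, and that both have the same topological type. Now $M^{\mathrm D(t)}$ is the union of the slices $\{G=y\}$, $y\in[0,t]^\kappa$, and each slice is the feasible set of an MPCC with shifted data. Behind their local result there is thus a global question. Which MPCCs remain topologically the same, as a whole, when the data are changed slightly?

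This property is called structural stability. For nonlinear programs it was characterized by Guddat and Jongen (1987) and Jongen and Weber (1991). It amounts to the Mangasarian-Fromovitz constraint qualification, strong stability of all stationary points in the sense of Kojima (1980), and distinct stationary values. The corresponding notions for MPCC have long been available. Jongen et al.\ (2009a) developed Morse theory under MPCC-LICQ, Jongen et al.\ (2009b) introduced a Mangasarian-Fromovitz condition (MFC), and strongly stable C-stationary points were studied by Jongen et al.\ (2012) and Hern\'andez Escobar and R\"uckmann (2021). To our knowledge, the characterization itself has been missing.

We prove in Theorem \ref{thm:main} that an MPCC with compact feasible set is structurally stable if and only if
\begin{itemize}
\item[(C1)] MFC holds at every feasible point;
\item[(C2)] every C-stationary point is strongly stable;
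\item[(C3)] different C-stationary points have different objective values.
\end{itemize}
We obtain more than the classical definition requires. Every nearby problem arises from the given one by one homeomorphism of $\R^n$ and one increasing change of the objective values. Locally, the objective function is a nondegenerate quadratic form in suitable continuous coordinates on $M$ (Theorem \ref{thm:morse}).

The hard part is sufficiency. A strongly stable point may have many more than $n$ active constraints, and a perturbation can split the active set in many ways. Strong stability says only that the stationary point persists and stays unique. For general families of functions, this does not force the topological type to be constant, see King (1980). We show that a biactive constraint with a vanishing multiplier can be made inactive without changing the problem topologically. The proof derives a gradient inequality from strong stability, and then interlaces the two problems on infinitely many shells around the stationary point. Gradient inequalities were used for topological triviality by Kuo (1969), and the interlacing is modeled on the infinite repetition argument of Mazur (1959).

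Section \ref{sec:pre} collects the notions from MPCC theory and proves an isotopy lemma for piecewise smooth families. Section \ref{sec:main} contains the two theorems. In Section \ref{sec:lit} we apply them to $\mathrm D(t)$ and relate them to earlier work.

Throughout, $|\cdot|$ is the Euclidean norm, $B(x,\rho)$ is an open ball, and $a_+=\max\{a,0\}$. A \emph{bump} at $x$ is a smooth, compactly supported function with values in $[0,1]$ that equals one near $x$. The letters $c$ and $C$ denote positive constants that depend on the problem at hand, and $C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}

\subsection{Preliminaries on MPCC}

We identify a problem with its data $P=(f,F)$, where $F=(F_l)$ is indexed by $l=(i,j)$. The columns of $\nabla F(x)$ are the gradients $\nabla F_l(x)$. We write $M(P)$ for the feasible set and $M^a(P)=\{x\in M(P)\mid f(x)\le a\}$. At a feasible point, the index $l$ is active if $F_l(x)=0$, and the pair $j$ is biactive if both its indices are active.

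\begin{definition}[C-stationarity and MFC]
A vector $\mu\in\R^{2\kappa}$ is \emph{admissible} at $x\in M$ if it is supported on the active indices and $\mu_{1,j}\mu_{2,j}\ge0$ for all $j$. The pair $j$ is \emph{strict} for $\mu$ if $\mu_{1,j}\mu_{2,j}>0$. A \emph{multiplier} is an admissible $\mu$ with $\nabla f(x)=\nabla F(x)\mu$. If one exists, $x$ is \emph{C-stationary}. \emph{MFC} holds at $x$ if $\nabla F(x)\mu\ne0$ for every admissible $\mu\neq0$.
\end{definition}

If MFC holds at $\bar x$, then
\begin{equation}\label{eq:mfc}
|\nabla \tilde F(x)\mu|\ge c|\mu|\quad\mbox{for all $\mu$ admissible at $\bar x$,}
\end{equation}
whenever $x$ is close to $\bar x$ and $\tilde F$ is $C^1$-close to $F$. Vectors admissible at such $x$ are admissible at $\bar x$. Hence MFC is an open condition. Under it, multipliers are locally bounded, and limits of C-stationary points are C-stationary, also when the data vary.

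\begin{definition}[Nondegeneracy]
A C-stationary point is \emph{nondegenerate} if the active gradients are linearly independent (MPCC-LICQ), all biactive pairs are strict, and the Hessian of $L=f-\mu^TF$ is nonsingular on the orthogonal complement of the active gradients. Its \emph{C-index} is the number of negative eigenvalues of this restricted Hessian plus the number of biactive pairs with negative multipliers.
\end{definition}

By the implicit function theorem, nondegenerate points are isolated and persist with the same C-index under $C^2$-small perturbations. Call a problem \emph{generic} if MPCC-LICQ holds on all of $M$ and every C-stationary point is nondegenerate. Then $M$ is empty or a topological manifold of dimension $m=n-\kappa$. We use the following results of Jongen et al.\ (2009a).
\begin{itemize}
\item[(F1)] Generic problems are open and dense in the strong Whitney topology $C^2_s$.
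\item[(F2)] Near a nondegenerate point $\bar x$ of C-index $q$, there are continuous coordinates $u\in\R^m$ on $M$, centered at $\bar x$, in which
\begin{equation}\label{eq:morse}
f=f(\bar x)-u_1^2-\dots-u_q^2+u_{q+1}^2+\dots+u_m^2.
\end{equation}
(Their normal form has a term $\pm(a+b)$ on $\{\min\{a,b\}=0\}$ for each biactive pair. Substitute $a=(u_+)^2$ and $b=((-u)_+)^2$.)
\item[(F3)] For a generic problem with compact $M$ and distinct stationary values, passing a stationary value attaches one cell to $M^a$ up to homotopy. In particular, the Euler characteristic changes.
\end{itemize}

\begin{definition}[Strong stability]
A C-stationary point $\bar x$ of $P$ is \emph{strongly stable} if there is $\rho>0$ with the following property. For each $\eps\in(0,\rho]$, every problem sufficiently $C^2$-close to $P$ on $B(\bar x,\rho)$ has exactly one C-stationary point in $B(\bar x,\rho)$, and this point lies in $B(\bar x,\eps)$.
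\end{definition}

\begin{definition}[Structural stability]
Problems $P$ and $\tilde P$ are \emph{equivalent} if there are an increasing homeomorphism $\psi$ of $\R$ and a continuous family of homeomorphisms $\Phi_a$ of $\R^n$ with $\Phi_a(M^a(P))=M^{\psi(a)}(\tilde P)$ for all $a$. They are \emph{conjugate} if $\Phi_a=\Phi$ can be chosen independent of $a$, that is,
\[
\Phi(M(P))=M(\tilde P),\qquad \tilde f\circ\Phi=\psi\circ f\ \mbox{ on } M(P).
\]
The problem $P$ is \emph{structurally stable} if it is equivalent to all problems in some $C^2_s$-neighborhood.
\end{definition}

It is convenient to work in a normed space. Let $M(P)$ be compact and contained in $B(0,R)$. Let $\cP$ consist of the problems that agree with $P$ outside $B(0,R+1)$, with the $C^2$-distance. Every $C^2_s$-neighborhood of $P$ contains a neighborhood of $P$ in $\cP$. Conversely, a $C^2_s$-small perturbation can be cut off outside $B(0,R)$ without changing the feasible set or the objective on it. So we may replace $C^2_s$ by $\cP$, and all perturbations below are tacitly cut off in this way. For local statements $M$ need not be compact, and $B(0,R)$ is any ball containing the point under consideration.

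\begin{lemma}[Reduction of multipliers]\label{lem:reduce}
Let MFC hold at a C-stationary point $\bar x$ with multiplier $\mu$.
\begin{itemize}
\item[a)] Let $I$ be a set of active indices that contains the support of $\mu$ and at most one index of each nonstrict pair. Suppose the gradients $\nabla F_l(\bar x)$, $l\in I$, are linearly dependent. Then a segment of multipliers supported in $I$ leads from $\mu$ to a multiplier with fewer strict pairs. No entry of a strict pair changes sign along it.
\item[b)] There are arbitrarily small perturbations, supported in any given neighborhood of $\bar x$, that make $\bar x$ nondegenerate. The new multiplier lies in the connected component of $\mu$ in the old multiplier set.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $\zeta\ne0$ be supported in $I$ with $\nabla F(\bar x)\zeta=0$. By MFC, $\zeta$ has a nonzero entry in a strict pair. Move from $\mu$ along $\zeta$ or $-\zeta$ until an entry of a strict pair vanishes for the first time.

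b) In the component, take a multiplier with the fewest strict pairs. Choose $I$ as in a), meeting every pair. By a), the gradients indexed by $I$ are independent. With a bump $\chi$ at $\bar x$, add $\eps\chi$ to all $F_l$, $l\notin I$. Then add a suitable small multiple of $\chi(x)|x-\bar x|^2$ to $f$.
\end{proof}

\subsection{Preliminaries on piecewise smooth families}

A map $H$ with values in $\R^k$ is \emph{regular} at $x$ if near $x$ it is a continuous selection of $C^1$-maps $H_1,\dots,H_N$ such that every convex combination of the Jacobians $DH_i(x)$ is surjective. For a family $H(x,\tau)$ we require the same of the partial Jacobians $D_xH_i(x,\tau)$. Regularity is an open condition. The map $(f,G)$ is regular at each feasible point that satisfies MFC and is not C-stationary.

Let $\pi:\R^n\to\R^k$ be the projection onto the first coordinates. A \emph{$K$-chart} of $H$ on a set $V$ is a $K$-bi-Lipschitz homeomorphism $\Psi$ of $\R^n$ with $\pi\circ\Psi=H$ on $V$.

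\begin{lemma}[Absorbing a perturbation]\label{lem:absorb}
For $K\ge1$ there is $K'=K'(n,K)$ with the following property. Let $H:U\to\R^k$ be a map on $U\subset\R^n$, and let $u:\R^n\to\R^k$ be $1$-Lipschitz with compact support. Suppose that whenever $u(x)\neq0$, the ball $B(x,|u(x)|/K)$ lies in $U$ and $H$ has a $K$-chart on it. Then for $|\eps|\le1/K'$ there is a $K'$-bi-Lipschitz homeomorphism $\Phi$ of $\R^n$ that fixes the zeros of $u$ and satisfies $H\circ\Phi=H+\eps u$ on $U$.
\end{lemma}

\begin{proof}
Put $\rho=|u|/(100K)$. By Vitali's lemma, $\{u\ne0\}$ is covered by balls $B(x_i,\rho_i)$, $\rho_i=\rho(x_i)$, such that the balls $B(x_i,\rho_i/5)$ are disjoint. Since $\rho$ is $\frac1{100}$-Lipschitz, intersecting balls $B(x_i,4\rho_i)$ have comparable radii. They can therefore be colored with $J=J(n)$ colors so that balls of one color are disjoint. A Lipschitz partition of unity gives $u=\sum u_i$, where $u_i$ vanishes outside $B(x_i,2\rho_i)$ and is $C(n)K$-Lipschitz. Let $\Psi_i$ be the chart at $x_i$.

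Starting from $\Phi_0=\mathrm{id}$, we construct $(2K^2)^\gamma$-bi-Lipschitz homeomorphisms $\Phi_\gamma$, $\gamma\le J$, with
\[
H\circ\Phi_\gamma=H+\eps\sum_{\mathrm{color}(i)\le\gamma}u_i,\qquad |\Phi_\gamma(x)-x|\le\gamma K|\eps|\,|u(x)|.
\]
For $i$ of color $\gamma$, put $v_i=\eps u_i\circ\Phi_{\gamma-1}^{-1}$. If $|\eps|$ is small in terms of $n$ and $K$, then $v_i$ vanishes outside $B(x_i,3\rho_i)$ and $v_i\circ\Psi_i^{-1}$ is $\frac12$-Lipschitz. Hence
\[
\Theta_i=\Psi_i^{-1}\circ\big(\mathrm{id}+(v_i\circ\Psi_i^{-1},0)\big)\circ\Psi_i
\]
is a $2K^2$-bi-Lipschitz homeomorphism that is the identity outside $B(x_i,3\rho_i)$. It satisfies $H\circ\Theta_i=H+v_i$ and $|\Theta_i-\mathrm{id}|\le K|v_i|$. The $\Theta_i$ of color $\gamma$ combine to a bijection $\Theta$. It has the same bi-Lipschitz constant, as one sees by cutting a segment at the boundaries of the balls that contain its endpoints. Put $\Phi_\gamma=\Theta\circ\Phi_{\gamma-1}$, and finally $\Phi=\Phi_J$.
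\end{proof}

\begin{lemma}[Charts]\label{lem:chart}
A map that is regular at $\bar x$ has a chart on a neighborhood of $\bar x$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the convex hull of the $DH_i(\bar x)$. Choose $\delta\in(0,\frac12]$ such that all singular values of all $A\in\mathcal A$ are at least $2\delta$. Let $\mathcal F$ consist of the maps $h:\R^n\to\R^k$ for which $h-A$ is $\delta$-Lipschitz for some $A\in\mathcal A$. This set is convex, its members have a common Lipschitz constant $\ell$, and each $H_i$ agrees with a member near $\bar x$. It suffices to prove the following by induction on $N$.

\emph{There is $K_N$ such that every continuous selection of $N$ members of $\mathcal F$ on a ball $B(x,\rho)$ has a $K_N$-chart on $B(x,\rho/K_N)$.}

For $N=1$, supplement $h$ by the orthogonal projection onto $\ker A$. This gives a chart on all of $\R^n$.

For $N>1$, rescale to $B(0,1)$, and let $H$ be a selection of $h_1,\dots,h_N$ with $H(0)=h_1(0)$. As a continuous selection on a convex set, $H$ is $\ell$-Lipschitz (Scholtes, 2012). Put $w=h_1-H$ and $H^s=H+sw$ for $s\in[0,1]$. Let $\chi(x)=\min\{1,(2-4|x|)_+\}$. Then $u=\chi w/(6\ell)$ is $1$-Lipschitz. If $u(x)\ne0$, the ball $B(x,|u(x)|)$ lies in $B(0,1)$ and contains no zero of $w$. On this ball, $H^s$ is a continuous selection of the $N-1$ maps $(1-s)h_i+sh_1\in\mathcal F$, $i\ge2$.

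So Lemma \ref{lem:absorb} applies to every $H^s$ with $K=K_{N-1}$. For an integer $d\ge6\ell K'$, it gives $K'$-bi-Lipschitz homeomorphisms $\Phi_1,\dots,\Phi_d$ that fix $0$ and satisfy $H^{(i-1)/d}\circ\Phi_i=H^{i/d}$ on $B(0,\frac14)$. Thus $H=h_1\circ\Phi_d^{-1}\circ\dots\circ\Phi_1^{-1}$ on $B(0,\frac14(K')^{-d})$, and the case $N=1$ completes the step.
\end{proof}

The next lemma allows the family to be singular on a finite set $E$.

\begin{lemma}[Isotopy]\label{lem:iso}
Let $E\subset\R^n$ be finite, and let $H=(g,G):\R^n\times\R\to\R\times\R^\kappa$ be continuous outside $E\times\R$. Let $S$ be a bounded, relatively closed subset of $\R^n\setminus E$ such that
\begin{itemize}
\item[(i)] $H(x,\tau)$ does not depend on $\tau$ for $x\notin S$;
\item[(ii)] each point of $E$ is the center of arbitrarily small spheres that miss $S$;
\item[(iii)] the family is regular at all $(x,\tau)\in S\times[0,1]$ with $G(x,\tau)=0$.
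\end{itemize}
Then a homeomorphism $\Phi$ of $\R^n$ maps $\{G(\cdot,0)=0\}$ onto $\{G(\cdot,1)=0\}$, with $g(\Phi(x),1)=g(x,0)$ on the former set. It is the identity on $E$ and outside a prescribed neighborhood of $S$.
\end{lemma}

\begin{proof}
Sequences of spheres as in (ii) cut $\R^n\setminus E$ into open shells and one outer piece. It suffices to construct $\Phi$ on each piece $U$, with compact support in $U$. Indeed, the resulting bijection preserves every shell, so it and its inverse are continuous at $E$. By connectedness of $[0,1]$, it further suffices to compare $\tau_0\in[0,1]$ with $\tau_0+\eps$ for small $|\eps|$.

The set $Z=\{x\in S\cap U\mid G(x,\tau_0)=0\}$ is compact, and the map $\hat H(x,\tau)=(H(x,\tau),\tau)$ is regular near $Z\times\{\tau_0\}$. Choose a smooth cutoff $\phi_1(x)\phi_2(\tau)$ that equals one near this set and has its support in a small neighborhood of it. By Lemma \ref{lem:chart} and compactness, Lemma \ref{lem:absorb} applies to $\hat H$ and a small multiple of $(0,\phi_1\phi_2)$. We obtain a homeomorphism $\hat\Phi$ of $\R^{n+1}$ with $\hat H\circ\hat\Phi=(H,\tau-\eps\phi_1\phi_2)$.

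It maps the graph of $\tau_0+\eps\phi_1$ onto $\R^n\times\{\tau_0\}$. This defines a homeomorphism $\Phi$ of $\R^n$, equal to the identity where $\phi_1=0$, with
\[
H(\Phi(x),\tau_0)=H(x,\tau_0+\eps\phi_1(x)).
\]
The right-hand side equals $H(x,\tau_0+\eps)$ if $\phi_1(x)=1$ or $x\notin S$. At the remaining points of $U$, neither of the two has a vanishing $G$-component when $|\eps|$ is small.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the local analysis. A closed ball $B\subset B(0,R)$ and an open convex set $\cU\subset\cP$ form a \emph{stability domain} if every $Q\in\cU$ satisfies MFC on $M(Q)\cap B$ and has exactly one C-stationary point $x(Q)$ in $B$, which is interior to $B$. Every strongly stable point that satisfies MFC gives rise to a stability domain with arbitrarily small $B$. By \eqref{eq:mfc}, $x(Q)$ is continuous in $Q$, and its multiplier set $\cM(Q)$ is compact and upper semicontinuous.

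Up to Proposition \ref{prop:wall}, we fix a stability domain and an arbitrary $P\in\cU$, normalized by $x(P)=0$ and $f(0)=0$. For small $z\in\R^{2\kappa}$ and $v\in\R^n$, put
\[
P(z,v)=(f-v^Tx,\ F-z),\qquad x(z,v)=x(P(z,v)).
\]
When a pair $j$ is singled out, $e$ is the unit vector with index $(2,j)$.

\begin{lemma}[Sensitivity]\label{lem:sens}
The following hold for small $(z,v)$ and $x=x(z,v)$.
\begin{itemize}
\item[a)] For each $\mu\in\cM(P(z,v))$ there is $\bar\mu\in\cM(P)$ such that every $\bar\mu_l$ is zero or has the sign of $\mu_l$, and
\[
|\bar\mu-\mu|\le C(|x|+|v|),\qquad |f(x)-\bar\mu^Tz|\le C|x|^2.
\]
\item[b)] $|x|\le C(|z|+|v|)$.
\item[c)] Let $j$ be biactive at $0$, and let some multiplier of $P$ have $\mu_{2,j}=0$. Then there is $\tau_0>0$ such that $|x(z-\tau e,v)|\le C(|z|+|v|)$ for all $\tau\in[0,\tau_0]$.
\item[d)] If MPCC-LICQ holds at $0$ and all biactive pairs are strict, then $0$ is nondegenerate.
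\end{itemize}
\end{lemma}

\begin{proof}
a) The vectors with the stated sign property form a polyhedral cone $O$, and all of them are admissible at $0$. We have $|\nabla f(0)-\nabla F(0)\mu|\le C(|x|+|v|)$. There are finitely many cones $\nabla F(0)O$, and they are closed. Hence $\nabla f(0)\in\nabla F(0)O$ for small $(z,v)$, and the error bound of Hoffman (1952) gives $\bar\mu$. If $\bar\mu_l\neq0$, then $F_l(0)=0$ and $F_l(x)=z_l$. So $f(x)-\bar\mu^Tz=(f-\bar\mu^TF)(x)=O(|x|^2)$.

b) Otherwise $|z|+|v|=o(|x|)$ along a sequence with $0\ne x\to0$. Take $\mu$ and $\bar\mu$ as in a), and put $\tilde F(y)=F(y)-z\,x^Ty/|x|^2$. Then $\tilde F(0)=F(0)$ and $\tilde F(x)=F(x)-z$. The residuals
\[
v_0=\nabla f(0)-\nabla\tilde F(0)\bar\mu=\frac{z^T\bar\mu}{|x|^2}\,x,\qquad
v_1=\nabla f(x)-\nabla\tilde F(x)\mu=v+\frac{z^T\mu}{|x|^2}\,x
\]
satisfy $v_0=o(1)$ and $v_1-v_0=o(|x|)$. Choose a symmetric matrix $A=o(1)$ with $Ax=v_1-v_0$, and put $\tilde f(y)=f(y)-v_0^Ty-\frac12y^TAy$. The problems $(\tilde f,\tilde F)$ tend to $P$ and have the two C-stationary points $0$ and $x$, a contradiction.

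c) Fix a small $\tau_0>0$. The problem $P(-\tau_0e,0)\in\cU$ has the C-stationary point $0$, with $(2,j)$ inactive. By b) for this problem, $y=x(z-\tau_0e,v)$ satisfies $|y|\le C(|z|+|v|)$, and $(2,j)$ is inactive at $y$. If $F_{2,j}(y)-z_{2,j}+\tau\ge0$, then $x(z-\tau e,v)=y$. Otherwise $\tau\le C(|z|+|v|)$, and b) for $P$ applies.

d) Let $\xi\ne0$ lie in the kernel of the restricted Hessian. Then $D^2L(0)\xi=\nabla F(0)\zeta$ with $\zeta$ supported on the active indices. For small $h$, the point $h\xi$ is C-stationary with multiplier $\mu+h\zeta$ for some $P(z,v)$ with $(z,v)=o(h)$. This contradicts b).
\end{proof}

The next two lemmas control the signs of multipliers. The first uses degree theory, as Kojima (1980) did for nonlinear programs.

\begin{lemma}[Connectedness]\label{lem:conn}
The set $\cM(P)$ is connected.
\end{lemma}

\begin{proof}
The set
\[
\Lambda=\{(a,b,\alpha,\beta)\mid\min\{a,b\}=0,\ a\alpha=b\beta=0,\ \alpha\beta\ge0\}
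\]
consists of six planar quadrants, glued cyclically along the rays through $e_\alpha$, $e_\beta$, $e_a$, $-e_\beta$, $-e_\alpha$, $e_b$. It is homeomorphic to $\R^2$. For $Q=(\tilde f,\tilde F)$, Brouwer's degree therefore applies to
\[
T_Q:\R^n\times\Lambda^\kappa\to\R^{n+2\kappa},\qquad
T_Q(x,y,\mu)=\big(\nabla\tilde f(x)-\nabla\tilde F(x)\mu,\ \tilde F(x)-y\big).
\]
The zeros of $T_Q$ are the C-stationary points together with their constraint values and multipliers. At a nondegenerate point, $\Lambda^\kappa$ is locally flat and $T_Q$ is a local diffeomorphism.

Suppose $\cM(P)$ splits into two nonempty compact parts. Surround the corresponding sets of zeros by bounded open sets $O_1$, $O_2$ that lie over $B$ and have disjoint closures. Then $\deg(T_Q,O_1,0)$ is constant for $Q$ near $P$. By Lemma \ref{lem:reduce} b), for each $i$ there are $Q$ arbitrarily near $P$ whose only zero over $B$ is nondegenerate and lies in $O_i$. The degree is thus both $\pm1$ and $0$.
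\end{proof}

\begin{lemma}[Nonvanishing pairs]\label{lem:zero}
Let $j$ be biactive at $0$. There is $c>0$ such that the following holds for small $(z,v)$ with $z$ supported on the pair $j$. If $x=x(z,v)\neq0$ and $F_{1,j}(x)F_{2,j}(x)\le0$, then $|\mu_{1,j}+\mu_{2,j}|\ge c$ for all $\mu\in\cM(P(z,v))$.
\end{lemma}

\begin{proof}
Suppose not. Along a sequence $(z,v)\to0$, the multipliers then converge to a multiplier of $P$ whose $j$-th pair vanishes. We may assume that $x/|x|\to\xi$ and that the set $J$ of indices outside the pair $j$ that are active at $x$ is constant. Then $\nabla F_l(0)^T\xi=0$ for $l\in J$, and
\begin{equation}\label{eq:opp}
\big(\nabla F_{1,j}(0)^T\xi\big)\big(\nabla F_{2,j}(0)^T\xi\big)\le0.
\end{equation}
Among the multipliers of $P$ supported in $J$, take $\bar\mu$ with the fewest strict pairs. Let $I\subset J$ contain its support and exactly one index of each nonstrict pair other than $j$. By Lemma \ref{lem:reduce} a), the set $X=\{F_l=0,\ l\in I\}$ is a manifold near $0$, and $\xi$ is tangent to it.

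Add a small positive constant to all $F_l$ outside $I$ and outside the pair $j$. Now consider a point of $X$ near $0$ at which one function of the pair $j$ vanishes and the other is positive. It is C-stationary if it is critical for $f$ under its active constraints, with Lagrange multipliers near $\bar\mu$. We produce two such points by arbitrarily small further perturbations, which is a contradiction. Note that adding linear functions to $F_{1,j}$ and $F_{2,j}$ leaves $\bar\mu$ a multiplier.

Let $\dim X=1$. Make \eqref{eq:opp} strict by such a perturbation, and then add a small $\eps>0$ to both functions of the pair. The curve $X$ now has a feasible point on either side of $0$. At each of them the active gradients form a basis of $\R^n$, and the Lagrange multipliers tend to $\bar\mu$ as $\eps\to0$.

Let $\dim X\ge2$. Make the differentials of $F_{1,j}|_X$ and $F_{2,j}|_X$ independent at $0$. Add a small multiple of $|x|^2$ to $f$ so that $0$ is a nondegenerate critical point on $X\cap\{F_{1,j}=F_{2,j}=0\}$. For small $\eps>0$, there are critical points $p_1$ and $p_2$ of $f$ near $0$ on the submanifolds of $X$ where $(F_{1,j},F_{2,j})$ equals $(\eps,0)$ and $(0,\eps)$, respectively. Let $\sigma_i$ be the Lagrange multiplier of $F_{i,j}$ at $p_i$. It tends to zero with $\eps$. Both points are C-stationary for the objective $f-\sigma_1F_{1,j}-\sigma_2F_{2,j}$.
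\end{proof}

We can now prove the central inequality. It concerns the problems in which the corner $\{\min\{w_1,w_2\}=0\}$ is replaced by a convex curve lying between the corner and the line $\{w_1=0\}$. We regard $w\in\R^2$ as a vector $z$ supported on the pair $j$.

\begin{lemma}[Gradient inequality]\label{lem:grad}
Let $j$ be biactive at $0$, and let some multiplier of $P$ have $\mu_{2,j}=0$. Let $x$ and $v$ be small, and put $w=(F_{1,j}(x),F_{2,j}(x))$. Suppose that $x=x(w,v)$ has a multiplier $\mu$ with $(\mu_{1,j},\mu_{2,j})=\lambda(1-\theta,\theta)$, where
\[
\theta\in[0,1],\qquad w_1\ge0\ge w_2,\qquad (1-\theta)w_1+\theta w_2\le0.
\]
Then $|x|^2+w_1\le C|x|\,|v|$.
\end{lemma}

\begin{proof}
We may assume $x\ne0$. By Lemma \ref{lem:zero}, $\lambda\ne0$. C-stationarity is unaffected by the sign of the objective, so we may assume $\lambda>0$. Then $\mu^Tw\le0$. Put $\eta=|x|+|v|$ and take $\bar\mu$ from Lemma \ref{lem:sens} a). Since $|w|\le C|x|$,
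\begin{equation}\label{eq:upper}
f(x)\le\bar\mu^Tw+C|x|^2\le C\eta|x|.
\end{equation}

The vector $\bar v=\nabla f(x)-\nabla F(x)\bar\mu$ is $O(|x|)$, and $x=x(w,\bar v)$ with multiplier $\bar\mu$. Consider the problems $P^\tau=P(w-\tau e,\bar v)$ and the points $x^\tau=x(P^\tau)$ for $0\le\tau\le\tau_0/2$. Lemma \ref{lem:sens} c) gives
\[
|x^\tau|\le C(w_1+|\bar v|)\le C|x|.
\]
The index $(2,j)$ is active at $x^\tau$ if $F_{2,j}(x^\tau)=w_2-\tau$. This holds for $\tau=0$, and it forces $\tau\le C|x|$. Let $[0,\tau^*]$ be the maximal interval on which it holds.

On this interval, $x^\tau\ne0$ and $F_{1,j}(x^\tau)\ge0\ge F_{2,j}(x^\tau)$. By Lemma \ref{lem:zero}, the sum of the $j$-th pair of any multiplier is at least $c$ or at most $-c$. The sets of $\tau$ at which these two cases occur are closed, and they are disjoint by Lemma \ref{lem:conn}. The first contains $0$. Hence the sum is at least $c$ for all multipliers and all $\tau\in[0,\tau^*]$. In particular, their $(2,j)$-entries are nonnegative.

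Put $V(\tau)=f(x^\tau)-\bar v^Tx^\tau$. Lemma \ref{lem:sens} a) and b), applied to $P^\tau$ with $z=-he$, give $V(\tau+h)\le V(\tau)+o(h)$ as $h\downarrow0$. As $V$ is continuous, it is nonincreasing on $[0,\tau^*]$. Therefore
\begin{equation}\label{eq:mono}
f(x^{\tau^*})\le f(x)+C|x|^2.
\end{equation}
By maximality of $\tau^*$ and upper semicontinuity, $P^{\tau^*}$ has a multiplier whose $(2,j)$-entry vanishes. Its $(1,j)$-entry is then at least $c$. Lemma \ref{lem:sens} a) for $P$ yields $f(x^{\tau^*})\ge\frac c2w_1-C|x|^2$. With \eqref{eq:upper} and \eqref{eq:mono}, we get $w_1\le C\eta|x|$.

Finally, Lemma \ref{lem:sens} c) gives $|x|\le C(w_1+|v|)\le C\eta|x|+C|v|$. For small $\eta$ it follows that $|x|\le C|v|$. Thus $\eta\le C|v|$, and the claim follows.
\end{proof}

Next we construct the functions used for interlacing. Let $r\in C^1(\R^n)$ with $r(0)=0$, and let $0<\delta\le1$. A \emph{$\delta$-hinge} is a function $p$ with $p(0)=0$ that near each $x\ne0$ has the form $s\cdot(r-b)_+$, with smooth $s$ and $b$ satisfying
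\[
0\le s\le1,\qquad b\ge0,\qquad|\nabla s|\le\delta\,(1+s/|x|),\qquad|\nabla b|\le\delta|x|.
\]
Examples are $0$, $r_+$, and $(r-\eps\chi)_+$ for a bump $\chi$ at $0$ and small $\eps>0$.

\begin{lemma}[Hinges]\label{lem:hinge}
\mbox{}
\begin{itemize}
\item[a)] For each $\rho>0$ there is a $\delta$-hinge $p^*$ that equals $r_+$ outside $B(0,\rho)$, equals $r_+$ near arbitrarily small spheres around $0$, and vanishes near other arbitrarily small spheres around $0$.
\item[b)] Let $p$ be a convex combination of two $\delta$-hinges, and let $x\in B\setminus\{0\}$. Every convex combination of the gradients of the pieces of $p$ that are active at $x$ has the form $\theta\nabla r(x)+d$ with
\[
\theta\in[0,1],\qquad0\le p(x)\le\theta r(x),\qquad|d|\le C\delta\,\big(|x|+p(x)/|x|\big)\le C\delta.
\]
Here $C$ depends only on $r$ and $B$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Take $s$ and $b$ radial and move inward, starting from $s=1$ and $b=0$. Raise $b$ to a small positive constant $b_0$. Keep this value until $|r|<b_0$ on the whole remaining ball. There the function vanishes, so we may switch to the representation $s=0$, $b=0$. Further inward, raise $s$ to a small positive value with $|\nabla s|\le\delta$. Then raise it to $1$ with $|\nabla\log s|\le\delta/|x|$. This is completed at a positive radius, because $\log|x|$ is unbounded. Repeat the construction indefinitely.

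b) For a single hinge, let $\vartheta\in[0,1]$ be the weight of the piece $s\cdot(r-b)$, so that $(r-b)_+=\vartheta(r-b)$. Take $\theta=s\vartheta$ and $d=(r-b)_+\nabla s-s\vartheta\nabla b$, and use $|r|\le C|x|$. The assertions are preserved under convex combinations.
\end{proof}

A \emph{local conjugacy} is a conjugacy with $\psi=\mathrm{id}$ whose homeomorphism fixes the stationary point and is the identity outside $B$. The following two propositions provide local conjugacies that remove a vanishing biactive multiplier. The roles of $F_{1,j}$ and $F_{2,j}$ can of course be exchanged.

\begin{proposition}[Releasing a constraint]\label{prop:release}
Let $j$ be biactive at $0$, and let some multiplier of $P$ have $\mu_{2,j}=0$. Let $\chi$ be a bump at $0$ with sufficiently small support. For small $\eps>0$, $P$ is locally conjugate to the problem with $F_{2,j}+\eps\chi$ in place of $F_{2,j}$.
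\end{proposition}

\begin{proof}
Put $r=F_{1,j}-F_{2,j}$. The $j$-th constraints of the two problems are $F_{1,j}-r_+=0$ and $F_{1,j}-(r-\eps\chi)_+=0$. Consider any family in which $G_j$ is replaced by $F_{1,j}-p$, where $p$ runs linearly from one $\delta$-hinge to another. We claim that for small $\delta$ and $\rho$, it is regular at all feasible points with $0<|x|\le\rho$.

Otherwise, with $\theta$ and $d$ from Lemma \ref{lem:hinge} b), there is $(\lambda_0,\mu)\ne0$ with
\[
\lambda_0\nabla f(x)=\nabla F(x)\mu-\lambda d,\qquad(\mu_{1,j},\mu_{2,j})=\lambda(1-\theta,\theta),
\]
where the other pairs of $\mu$ are admissible at $x$. By \eqref{eq:mfc} and $|d|\le C\delta$, we may take $\lambda_0=1$, and then $|\mu|\le C$. So $v=-\lambda d$ is small and satisfies
\begin{equation}\label{eq:v}
|v|\le C\delta\,\big(|x|+p(x)/|x|\big).
\end{equation}
If $r(x)<0$, then $p(x)=\theta=0$ and $x=x(0,v)$. Lemma \ref{lem:sens} b) gives $|x|\le C|v|$. If $r(x)\ge0$, then $w=(p(x),p(x)-r(x))$ satisfies the hypotheses of Lemma \ref{lem:grad}. In both cases $|x|+p(x)/|x|\le C|v|$. For small $\delta$ this contradicts \eqref{eq:v}, which proves the claim.

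Let $\chi$ be supported in $B(0,\rho)$, and take $p^*$ from Lemma \ref{lem:hinge} a). It agrees with $r_+$ near one sequence of spheres and with $(r-\eps\chi)_+$ near another. All three hinges agree outside $B(0,\rho)$. Apply Lemma \ref{lem:iso} with $E=\{0\}$, first from $r_+$ to $p^*$ and then from $p^*$ to $(r-\eps\chi)_+$.
\end{proof}

\begin{proposition}[Making a pair strict]\label{prop:wall}
Let MPCC-LICQ hold at $0$, with multiplier $\bar\mu$. Let $j$ be biactive with $\bar\mu_{1,j}\ne0=\bar\mu_{2,j}$, and let all other biactive pairs be strict. Let $\chi$ be a bump at $0$ supported inside $B$. For small $\beta$ of the sign of $\bar\mu_{1,j}$, $P$ is locally conjugate to $(f+\beta\chi F_{2,j},F)$.
\end{proposition}

\begin{proof}
We may assume $\bar\mu_{1,j}>0$. Put $r=F_{2,j}$, so that $r=r_+$ on $M$. Consider the objectives $f+\beta\chi p$, where $p$ runs linearly from $0$ to $p^*$ and then from $p^*$ to $r_+$. By Lemma \ref{lem:iso}, it suffices to prove regularity at all $x\in M\cap B\setminus\{0\}$. We choose first $\delta$ and then $\beta$ small.

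Suppose regularity fails at $x$. By MFC, $x=x(0,v')$ for some $v'=O(\beta)$, with a multiplier $\mu$. As $\beta\to0$, we have $(x,\mu)\to(0,\bar\mu)$ uniformly. Hence $\chi=1$ near $x$, and all indices active at $0$, except possibly $(2,j)$, are active at $x$. With $\mu'=\mu-\beta\theta e$ and $v=-\beta d$, the linear dependence reads
\[
\nabla f(x)-\nabla F(x)\mu'=v.
\]
MPCC-LICQ gives $|\mu'-\bar\mu|\le C(|x|+|v|)$. If $r(x)=0$, then $p(x)=0$. If $r(x)>0$, then $\mu'_{2,j}=-\beta\theta$. In both cases $\beta p(x)/|x|\le C|\mu'_{2,j}|$. So $|v|\le C\delta(|x|+|v|)$, and therefore
\[
|v|\le C\delta|x|,\qquad|\mu'-\bar\mu|\le C|x|.
\]

If $\mu'_{2,j}>0$, then $r(x)=0$ and $x=x(0,v)$. This contradicts Lemma \ref{lem:sens} b).

If $\mu'_{2,j}\le0$, we reflect. Put $z_l=F_l(x)+F_l(-x)=O(|x|^2)$ for the indices active at $0$, and $z_l=0$ otherwise. Taylor's formula gives
\[
v'':=\nabla f(-x)-\nabla F(-x)(2\bar\mu-\mu')=-v+o(|x|).
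\]
Thus $-x=x(z-r(x)e,v'')$ with multiplier $2\bar\mu-\mu'$. Lemma \ref{lem:sens} c) yields $|x|\le C\delta|x|+o(|x|)$, again a contradiction.
\end{proof}

Now let $\cU$ form stability domains with disjoint balls $B_1,\dots,B_N$, and denote the stationary points by $x_\nu(Q)$. Call $Q\in\cU$ \emph{nondegenerate} if all $x_\nu(Q)$ are. Such problems are open in $\cU$, and dense by Lemma \ref{lem:reduce} b). Two problems in $\cU$ are \emph{linked} if they are joined within $\cU$ by a finite chain of local conjugacies and segments of nondegenerate problems.

\begin{proposition}[Linking]\label{prop:link}
Any two problems in $\cU$ are linked.
\end{proposition}

\begin{proof}
It suffices to prove the following: if nondegenerate problems $Q_k$ converge to $Q\in\cU$, then some $Q_k$ is linked to $Q$. Indeed, all nondegenerate problems near $Q$ are then linked to $Q$. By density the classes of linked problems are open, and $\cU$ is connected.

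Pass to a subsequence along which the active sets at the points $x_\nu(Q_k)$ and the signs of the multipliers are constant, and the multipliers converge. We use induction on the total number of biactive pairs at these points.

\emph{Step 1.} Suppose an index $l$ is active at $x_\nu(Q)$ but not at $x_\nu(Q_k)$. Then its pair is biactive for $Q$, and the limit multiplier vanishes at $l$. Add the same small function $\eps\chi$ to the $l$-th constraint of $Q$ and of all $Q_k$. For $Q$ this is a local conjugacy by Proposition \ref{prop:release}. For $Q_k$ with $k$ large, it is a move along a segment of nondegenerate problems. After finitely many such steps, the active sets of $Q$ and $Q_k$ agree.

If $Q$ is now nondegenerate, we are done. By MFC and Lemma \ref{lem:sens} d), this is the case if there are no biactive pairs.

\emph{Step 2.} Let $x_\nu(Q)$ be degenerate. Write $x^k=x_\nu(Q_k)$, $Q_k=(f^k,F^k)$, and let $\mu^k$ be the multiplier. By Lemma \ref{lem:sens} d), either a biactive entry of $\lim\mu^k$ vanishes, or MPCC-LICQ fails. In the latter case we apply Lemma \ref{lem:reduce} a). In both cases we find a multiplier $\bar\mu$ of $Q$ such that each biactive entry is zero or has the sign of that of $\mu^k$, and at least one is zero.

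Choose vectors $\bar\mu^k\to\bar\mu$, supported on the active indices, with exactly one vanishing biactive entry and with the signs of $\mu^k$ at the other biactive entries. Let $Q_k'$ arise from $Q_k$ by adding
\[
\chi(x)\,(x-x^k)^T\nabla F^k(x^k)(\bar\mu^k-\mu^k)
\]
to the objective, where $\chi$ is a fixed bump at $x_\nu(Q)$ supported inside $B_\nu$. Since $\bar\mu$ and $\lim\mu^k$ are both multipliers of $Q$, we have $Q_k'\to Q$. The point $x^k$ is C-stationary for $Q_k'$ with multiplier $\bar\mu^k$.

By Proposition \ref{prop:wall}, $Q_k'$ is locally conjugate to a problem in $\cU$ with the same constraints, stationary points and signs of biactive multipliers as $Q_k$. The segment from this problem to $Q_k$ is nondegenerate by Lemma \ref{lem:sens} d). By Proposition \ref{prop:release}, $Q_k'$ is also locally conjugate to a problem $Q_k''$ within distance $1/k$ that has one biactive pair fewer. It is nondegenerate by Lemma \ref{lem:sens} d). So $Q_k$ is linked to $Q_k''$, and the induction hypothesis applies to $Q_k''\to Q$.
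\end{proof}

Our first theorem follows at once. It needs no compactness.

\begin{theorem}[Morse lemma at strongly stable points]\label{thm:morse}
Let $\bar x$ be a strongly stable C-stationary point of $P$ that satisfies MFC. There is an integer $q$ such that $P$ and all sufficiently close problems have the normal form \eqref{eq:morse}, with this $q$, at their C-stationary point near $\bar x$. Whenever that point is nondegenerate, its C-index is $q$.
\end{theorem}

\begin{proof}
Take a stability domain around $\bar x$ and $P$. It contains a nondegenerate problem, to which (F2) applies. Having the normal form with a given $q$ is preserved by local conjugacies and along segments of nondegenerate problems. Here $q$ is determined by the local homology of the lower level set at the stationary point. Apply Proposition \ref{prop:link} with $N=1$.
\end{proof}

We call $q$ the \emph{index} of $\bar x$. We now come to the global result.

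\begin{theorem}[Structural stability]\label{thm:main}
For an MPCC $P$ with compact feasible set, the following are equivalent:
\begin{itemize}
\item[(i)] $P$ is structurally stable;
\item[(ii)] $P$ is conjugate to all problems in some $C^2_s$-neighborhood;
\item[(iii)] $P$ satisfies {\rm(C1)}, {\rm(C2)} and {\rm(C3)}.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $M\neq\emptyset$. Clearly (ii) implies (i).

\medskip\noindent\emph{(iii) implies (ii).}
The C-stationary points are isolated and form a compact set, so there are finitely many. Choose a ball $\cU$ around $P$ that forms stability domains with disjoint balls $B_1,\dots,B_N$ around them. Shrink $\cU$ so that each of its problems satisfies (C1) and (C3) and has no further C-stationary points. By Proposition \ref{prop:link}, it remains to show that a nondegenerate problem in $\cU$, now denoted by $Q=(f,F)$, is conjugate to every sufficiently close $\tilde Q=(\tilde f,\tilde F)$.

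Such a $\tilde Q$ is nondegenerate with the same active sets. Transform it by a diffeomorphism of $\R^n$ that is a translation near each stationary point, and by a diffeomorphism of $\R$ that is a translation near each stationary value. Here (C3) is used. Both can be chosen $C^2$-close to the identity. In this way we may assume that $Q$ and $\tilde Q$ have the same set $E$ of stationary points and that $f=\tilde f$ on $E$.

Let $\eps$ be the distance between the two problems. Their multipliers at $x_\nu\in E$ satisfy $|\tilde\mu^\nu-\mu^\nu|\le C\eps$. With bumps $\chi_\nu$ at $x_\nu$ supported in $B_\nu$, put
\[
F^s=(1-s)F+s\tilde F,\qquad
f^s=(1-s)f+s\tilde f-s(1-s)\sum_\nu\chi_\nu\,(\tilde\mu^\nu-\mu^\nu)^T(\tilde F-F).
\]
Near $x_\nu$, in terms of the two Lagrange functions and $\mu(s)=(1-s)\mu^\nu+s\tilde\mu^\nu$, this reads
\begin{equation}\label{eq:interp}
f^s=(1-s)L+s\tilde L+\mu(s)^TF^s.
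\end{equation}
So $x_\nu$ is stationary for $(f^s,F^s)$ with multiplier $\mu(s)$.

Fix a smooth $\sigma:\R^n\setminus E\to[0,1]$ with $|\nabla\sigma|\le C/\mathrm{dist}(x,E)$ that equals $0$ near arbitrarily small spheres around each point of $E$, and equals $1$ near others. A periodic function of $\log|x-x_\nu|$ will do near $x_\nu$. Substitute $s=\tau\sigma(x)$ or $s=1-\tau(1-\sigma(x))$ into $(f^s,F^s)$. These two families lead from $Q$ and from $\tilde Q$ to the same problem. By Lemma \ref{lem:iso}, it suffices to show that they are regular at all feasible $x\notin E$.

If regularity fails at $x$, freeze $s$ at its value there. We find $(\lambda_0,\mu)\ne0$, with $\mu$ admissible at $x$, such that
\begin{equation}\label{eq:res}
v:=\lambda_0\nabla f^s(x)-\nabla F^s(x)\mu=-\partial_s(\lambda_0f^s-\mu^TF^s)(x)\,\nabla s(x).
\end{equation}
The derivatives $\partial_sf^s(x)$ and $\partial_sF_l^s(x)$, for $l$ active at $x$, are $O(\eps\,\mathrm{dist}(x,E))$. By MFC we may therefore take $\lambda_0=1$, and then $|\mu|\le C$ and $|v|\le C\eps$. By compactness, $(x,\mu)$ is close to some $(x_\nu,\mu^\nu)$ when $\eps$ is small. Say $x_\nu=0$. Then $x$ has the same active indices as $0$. The Lagrange system for these constraints has a nonsingular derivative, uniformly in $s$, so
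\[
|x|+|\mu-\mu(s)|\le C|v|.
\]
On the other hand, \eqref{eq:interp} gives
\[
\partial_s(f^s-\mu^TF^s)(x)=(\tilde L-L)(x)+(\mu(s)-\mu)^T(\tilde F-F)(x).
\]
This is at most $C\eps|x|\,(|x|+|\mu-\mu(s)|)$ in absolute value. By \eqref{eq:res}, $|v|\le C\eps|v|$. For small $\eps$ we get $v=0$ and $x=0$, contrary to $x\notin E$.

\medskip\noindent\emph{(i) implies (C1).}
Let $\cU$ be an open ball of problems equivalent to $P$. By (F1), all their feasible sets are homeomorphic to one nonempty compact manifold of dimension $m=n-\kappa\ge0$.

Suppose MFC fails at a feasible point $\bar x$ of some problem in $\cU$. Take an admissible $\mu\neq0$ with $\nabla F(\bar x)\mu=0$ and the fewest strict pairs. In each nonstrict biactive pair, make an index $l$ with $\mu_l=0$ inactive by adding a small bump.

We arrange that the only linear relations between the remaining active gradients are the multiples of $\mu$. If there is a strict pair, this already holds. Otherwise we could pass from $\mu$ to $-\mu$ through nonzero relations, and would meet an admissible one with fewer strict pairs. If there is no strict pair, there are $\kappa\le n$ active gradients, and a small linear perturbation achieves it.

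Consider the auxiliary MPCC in the variables $(x,y)\in\R^{n+1}$ with objective $y$ and constraint functions $F(x)+y\mu$. The point $(\bar x,0)$ is C-stationary with multiplier $\mu/|\mu|^2$. It satisfies MPCC-LICQ, and all its biactive pairs are strict. Adding a small multiple of $|x-\bar x|^2$ to some $F_l$ with $\mu_l\ne0$ makes it nondegenerate. By (F2), the level $y=0$ is then locally homeomorphic to the zero set of a nondegenerate quadratic form on $\R^{m+1}$. This level is the feasible set of a problem in $\cU$.

The zero set is a point or a cone over a product of two spheres. In the second case its local homology at the apex has total rank three. So it is not an $m$-manifold if $m\ge1$. If $m=0$, the feasible set is finite and $(\bar x,0)$ is a strict local extremum of $y$. Adding $\eps\chi\mu$ to $F$, with a bump of small support and $\eps$ of the appropriate sign, then removes $\bar x$ and changes no other feasible point. Both cases are contradictory. Hence (C1) holds throughout $\cU$.

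\medskip\noindent\emph{(i) implies (C2) and (C3).}
Call $a$ a \emph{jump} of $Q$ if the homeomorphism type of $M^b(Q)$ is not constant for $b$ in any neighborhood of $a$. All problems in $\cU$ have the same number $N$ of jumps.

Every jump is a stationary value. To see this, let $a$ not be a stationary value. Take a smooth cutoff $\chi$ that equals one near $M\cap\{f=a\}$ and has no C-stationary point in its support. For small $|\eps|$, Lemma \ref{lem:iso} with $E=\emptyset$ applies to the objectives $f+\tau\eps\chi$. It shows that $M^a$ is homeomorphic to $\{x\in M\mid f+\eps\chi\le a\}=M^{a-\eps}$.

Thus every $Q\in\cU$ has at least $N$ different stationary values. By (F3), generic problems in $\cU$ with distinct stationary values have exactly $N$ C-stationary points, and such problems are dense. If some $Q\in\cU$ had $N+1$ C-stationary points, Lemma \ref{lem:reduce} b) would make them nondegenerate. They would then persist in one of these generic problems, which is impossible. So every $Q\in\cU$ has exactly $N$ C-stationary points, with distinct values. This proves (C3).

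As $Q\to P$, all C-stationary points of $Q$ approach those of $P$. Suppose two of them approach the same point $\bar x$ along a sequence $Q_k\to P$. For a bump $\chi$ at $\bar x$ with small support, $P+\chi(Q_k-P)$ then has at least $N+1$ C-stationary points, a contradiction. By counting, exactly one point approaches each stationary point of $P$. Since a perturbation that is $C^2$-small on a ball extends to a small perturbation in $\cP$, this is (C2).
\end{proof}

The proof of necessity uses only that corresponding lower level sets are homeomorphic. Hence this weaker notion of stability is also equivalent to (ii).

Structural stability does not imply MPCC-LICQ, even at minimizers.

\begin{example}[Structural stability without MPCC-LICQ]\label{ex:circle}
In the variables $(x_1,x_2,u_1,u_2)$, let
\[
f=x_1+x_2+u_1+u_2,\qquad F_{1,j}=u_j-x_1,\quad F_{2,j}=u_j+x_1\quad(j=1,2),
\]
and $F_{1,3}=x_1^2+x_2^2-1$, $F_{2,3}=1$. The feasible set is the closed curve $u_1=u_2=|x_1|$ over the unit circle, and MFC holds on it. There are two nondegenerate local maximizers, with values $\sqrt2$ and $\sqrt{10}$. The other C-stationary points are the local minimizers $(0,\pm1,0,0)$, with values $\pm1$. Each has five active constraints in $\R^4$.

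At a C-stationary point of a nearby problem close to one of these minimizers, the multipliers satisfy $\mu_{1,j}+\mu_{2,j}\approx1$ for $j=1,2$ and $\mu_{1,1}+\mu_{1,2}\approx\frac12$. So $F_{2,1}$, $F_{2,2}$ and at least one of $F_{1,1}$, $F_{1,2}$ are active. Along the curve $F_{2,1}=F_{2,2}=F_{1,3}=0$, both $F_{1,1}$ and $F_{1,2}$ decrease strictly with $x_1$. There is thus exactly one candidate. It is C-stationary, with multipliers near $(\frac12,\frac12)$ on one pair and near $(0,1)$ on the other. By Theorem \ref{thm:main}, the problem is structurally stable.
\end{example}

\section{Comparison to the existing literature}\label{sec:lit}

We first return to the disjunctive regularization. For $y\in[0,t]^\kappa$, let $P_y$ be the MPCC with constraint functions $F_{i,j}-y_j$. Its feasible set is the slice $\{G=y\}$ of $M^{\mathrm D(t)}$. Write $\lambda_j=\mu_{1,j}+\mu_{2,j}$. The stationarity notion of L\"ammel and Shikhman (2026) can be stated as follows. A point $x\in M^{\mathrm D(t)}$ is C-stationary for $\mathrm D(t)$ if it is C-stationary for $P_y$, $y=G(x)$, with a multiplier such that $\lambda_j>0$ only if $y_j=0$, and $\lambda_j<0$ only if $y_j=t$.

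\begin{corollary}[Disjunctive regularization]\label{cor:disj}
\mbox{}
\begin{itemize}
\item[a)] Let $P$ satisfy {\rm(C1)--(C3)}, and let $M^{\mathrm D(t)}$ be compact for some $t>0$. For small $t$, all problems $P_y$, $y\in[0,t]^\kappa$, are conjugate to $P$.
\item[b)] Let $\bar x$ be a strongly stable C-stationary point of index $q$ that satisfies MFC. Suppose $\lambda_j\ne0$ for all $j$ and all multipliers. For small $t>0$, $\mathrm D(t)$ has exactly one C-stationary point near $\bar x$, at distance $O(t)$. If this point is nondegenerate for $\mathrm D(t)$, its C-index is $q$.
\end{itemize}
\end{corollary}

\begin{proof}
a) For small $t$ all slices lie in $B(0,R)$, so Theorem \ref{thm:main} applies.

b) By Lemma \ref{lem:conn}, each $\lambda_j$ has one sign on the multiplier set, and this persists for nearby problems. A C-stationary point of $\mathrm D(t)$ near $\bar x$ must therefore be $x(P_y)$, where $y_j=0$ for positive $\lambda_j$ and $y_j=t$ for negative $\lambda_j$. Conversely, this point is C-stationary for $\mathrm D(t)$. Lemma \ref{lem:sens} b) gives the distance. If the point is nondegenerate for $\mathrm D(t)$, it has the same active gradients, restricted Hessian and negative biactive pairs for $\mathrm D(t)$ and for $P_y$. Apply Theorem \ref{thm:morse}.
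\end{proof}

The well-posedness theorem of L\"ammel and Shikhman assumes that $\bar x$ is nondegenerate with no vanishing multiplier of an active constraint. Part b) dispenses with MPCC-LICQ and with strictness of the biactive pairs. It applies, for instance, to Example \ref{ex:circle}. Their result also preserves the quadratic and biactive parts of the index separately. At a degenerate point only the sum is invariant under perturbation.

Jongen et al.\ (2009a) obtain the normal form \eqref{eq:morse} at nondegenerate points. Theorem \ref{thm:morse} extends it to all strongly stable points satisfying MFC. Jongen et al.\ (2012) characterize strong stability algebraically under MPCC-LICQ, and Hern\'andez Escobar and R\"uckmann (2021) treat classes without it. Our proofs use only the definition of strong stability, so any such criterion can be inserted for (C2).

Jongen et al.\ (2009b) prove local stability of the feasible set alone, under a strengthened form of MFC. The stronger form supplies the linear coordinates needed for the inverse function theorem of Clarke (1976); see also Dorsch et al.\ (2014) and Denkowski (2016). Kondo (2018) approximates Lipschitz maps of full rank by smooth fibrations. The charts of Lemma \ref{lem:chart} are nonlinear, which is why MFC suffices here.

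The conjugacy in Theorem \ref{thm:main} cannot in general be bi-Lipschitz. On $\{\min\{x_1,x_2\}=0\}$, the origin is strongly stable for $x_1+x_2^2$. The two points of a small level $a>0$ have distances $a$ and $\sqrt a$ from it. After adding $\beta x_2$ with $\beta>0$, the two distances are comparable.

Two matters are not treated here. As in L\"ammel and Shikhman (2026), our problems have no additional inequality constraints, so Theorem \ref{thm:main} does not contain the theorem of Jongen and Weber (1991). We also do not claim that the conjugacies can be chosen to depend continuously on the perturbation.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Clarke, F.~H. (1976). On the inverse function theorem. \emph{Pacific J. Math.}, 64:97--102.
\item Denkowski, M.~P. (2016). On Yomdin's version of a Lipschitz implicit function theorem and the geometry of medial axes. arXiv:1610.07905.
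\item Dorsch, D., Jongen, H.~Th., R\"uckmann, J.-J., and Shikhman, V. (2014). On the local representation of piecewise smooth equations as a Lipschitz manifold. \emph{J. Math. Anal. Appl.}, 411:916--930.
\item Guddat, J. and Jongen, H.~Th. (1987). Structural stability in nonlinear optimization. \emph{Optimization}, 18:617--631.
\item Hern\'andez Escobar, D. and R\"uckmann, J.-J. (2021). Strongly stable C-stationary points for mathematical programs with complementarity constraints. \emph{Math. Program.}, 189:339--377.
\item Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265.
\item Jongen, H.~Th., R\"uckmann, J.-J., and Shikhman, V. (2009a). MPCC: critical point theory. \emph{SIAM J. Optim.}, 20:473--484.
\item Jongen, H.~Th., R\"uckmann, J.-J., and Shikhman, V. (2009b). On stability of the feasible set of a mathematical problem with complementarity problems. \emph{SIAM J. Optim.}, 20:1171--1184.
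\item Jongen, H.~Th., Shikhman, V., and Steffensen, S. (2012). Characterization of strong stability for C-stationary points in MPCC. \emph{Math. Program.}, 132:295--308.
\item Jongen, H.~Th. and Weber, G.-W. (1991). Nonlinear optimization: characterization of structural stability. \emph{J. Global Optim.}, 1:47--64.
\item King, H.~C. (1980). Topological type in families of germs. \emph{Invent. Math.}, 62:1--13.
\item Kojima, M. (1980). Strongly stable stationary solutions in nonlinear programs. In \emph{Analysis and Computation of Fixed Points}, pages 93--138. Academic Press.
\item Kondo, K. (2018). Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere theorem for Lipschitz functions. arXiv:1811.04340.
\item Kuo, T.-C. (1969). On $C^0$-sufficiency of jets of potential functions. \emph{Topology}, 8:167--171.
\item L\"ammel, S. and Shikhman, V. (2026). Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757.
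\item Mazur, B. (1959). On embeddings of spheres. \emph{Bull. Amer. Math. Soc.}, 65:59--65.
\item Scholtes, S. (2012). \emph{Introduction to Piecewise Differentiable Equations}. Springer.
\end{list}

\end{document}
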